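# SEPARATING DOMINO-PARITY INEQUALITIES IN PLANAR GRAPHS IN $\mathcal O(n^{3/2})$ TIME

Claude

*Autonomous unpublished manuscript*

The *domino-parity* (DP) inequalities are cutting planes for the *Symmetric Travelling Salesman Problem* which include the comb inequalities. Letchford (2000) separated them in $\mathcal O(n^3)$ time, where $n$ is the number of vertices, for points that satisfy the subtour elimination constraints and have a planar support graph.

Under the same assumptions, we find a most violated DP inequality in $\mathcal O(n^{3/2})$ time. The inequality is returned in a compact form, from which each domino can be written out in linear time. More generally, an $\mathcal O(k^\gamma)$ algorithm for all-pairs shortest paths on $k$ nodes, with $\gamma>2$, gives separation in $\mathcal O(n^{\gamma/2})$ time. We also prove a converse: an $\mathcal O(n^\beta)$ algorithm for planar DP separation would detect a negative triangle in an $N$-vertex weighted graph in $\mathcal O(N^{2\beta})$ time.

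**1. Introduction.** In the *Symmetric Travelling Salesman Problem* (STSP), one seeks a cheapest Hamiltonian cycle in a complete graph $G=(V,E)$ on $n\ge4$ vertices. For disjoint $A,B\subset V$, write $E(A:B)$ for the set of edges joining $A$ to $B$, and put $\delta(A)=E(A:V\setminus A)$. For $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$. The incidence vectors of tours are the integer solutions of

$$x(\delta(\{i\}))=2\qquad(\forall i\in V),\tag{1}$$

$$x(\delta(S))\ge2\qquad(\forall S:\emptyset\ne S\ne V),\tag{2}$$

$$x_e\ge0\qquad(\forall e\in E).\tag{3}$$

These are the *degree equations*, the *subtour elimination constraints* and the *nonnegativity inequalities*. They define a polytope $\mathrm{SEP}(n)$.

Branch-and-cut algorithms tighten this relaxation with further inequalities, notably the *comb* inequalities of Grötschel and Padberg (1979). To use a class of inequalities, one needs a *separation algorithm*, which either finds a member violated by a given point $x^*$ or establishes that there is none. Comb separation was recently shown to be $\mathcal{NP}$-hard (Finet and Drouin-Touchette 2026).

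More can be done when the *support graph* $G^*$, formed by the edges with $x^*_e>0$, is planar and $x^*\in\mathrm{SEP}(n)$. For this case, Fleischer and Tardos (1999) gave an $\mathcal O(n^2\log n)$ algorithm which finds a violated comb inequality whenever one is violated by the largest possible amount. Letchford (2000) then introduced the larger class of *domino-parity* (DP) inequalities and separated it exactly in $\mathcal O(n^3)$ time.

Letchford's algorithm was implemented and refined by Boyd et al. (2007) and Cook et al. (2007), and extended to inequalities with several handles by Cook et al. (2010). Letchford and Pearson (2008) obtained an $\mathcal O(n^2\log n)$ bound in the planar case for the subclass of *simple* DP inequalities. For the whole class, we know of no worst-case bound better than $\mathcal O(n^3)$.

The present paper halves the exponent. We show that, if $x^*$ satisfies (2) and (3) and $G^*$ is planar, a most violated DP inequality can be found deterministically in $\mathcal O(n^{3/2})$ time. The output is a list of $\mathcal O(n)$ edges and pairs of faces. Each pair stands for one domino, which can be written out in $\mathcal O(n)$ further time.

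Apart from near-linear work, the algorithm only computes all-pairs shortest paths in small dense graphs. Alman and Vassilevska Williams (2026) have shown that this problem can be solved in truly subcubic time, and the subsequent algorithm of Essayag and Zabokritskiy (2026) lowers our bound to $\mathcal O(n^{1.4965})$. The dependence on dense graph problems is not an accident of the method. We show that negative triangle detection on $N$ vertices reduces to planar DP separation on $\mathcal O(N^2)$ vertices.

Letchford reduces separation to finding a minimum weight odd cycle in an auxiliary graph. For planar graphs, Letchford and Pearson (2005) solve that problem in $\mathcal O(n^{3/2}\log n)$ time with separators. The auxiliary graph, however, can be nonplanar and can have quadratically many edges. Each domino consists of three paths in the planar dual, so a separator of size $b$ can apparently be crossed in $b^3$ ways. Our main step is to enlarge the separator slightly, after which only $\mathcal O(b)$ ways remain.

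Section 2 recalls the DP inequalities and their dual description. The algorithm is given in §3 and the converse in §4. Some open questions appear in §5. Throughout, $x^*$ is given by its nonzero entries, and additions, subtractions and comparisons take unit time.

**2. Domino-parity inequalities.** In this section and the next, $x^*$ satisfies (2) and (3) and $G^*$ is planar. The degree equations are not needed.

DEFINITION. A *domino* is a pair $\{A,B\}$ of disjoint nonempty vertex sets with $A\cup B\ne V$. Its *weight* is
$$w(A,B)=x^*(\delta(A\cup B))+x^*(E(A:B))-3.$$

Let $p$ be odd, let $\{A_1,B_1\},\dots,\{A_p,B_p\}$ be dominoes and let $\emptyset\ne H\ne V$. Let $F$ be the symmetric difference of $\delta(H)$ and the $p$ sets $E(A_j:B_j)$. The corresponding DP inequality is

$$\sum_{j=1}^p\bigl(x(\delta(A_j\cup B_j))+x(E(A_j:B_j))\bigr)+x(F)\ge3p+1.\tag{4}$$

This is form (17) of Letchford (2000). We call $x^*(F)+\sum_jw(A_j,B_j)$ the *weight* of the inequality. Thus (4) is violated exactly when its weight is less than 1, and a *most violated* inequality is a violated one of least weight.

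Let $G'$ be any simple, connected, bridgeless plane graph on $V$ which contains $G^*$, and let $D$ be its dual. Give the dual of each edge $e$ the *length* $x^*_e$, and write $\ell$ for length. Cycles of $D$ are dual to minimal cuts of $G'$, so

$$\text{every cycle of }D\text{ has length at least }2.\tag{5}$$

DEFINITION. A *theta* is the union of three internally disjoint paths of $D$ between two distinct vertices, called its *ends*. It is *short* if its length is less than 4.

By (5), every theta has length at least 3, and each path of a short theta has length less than 2.

DEFINITION. The multigraph $M$ has the same vertices as $D$. Each edge of $D$ is an *even* edge of $M$, with weight equal to its length. Each short theta $\Theta$ gives an *odd* edge joining its ends, with weight $\ell(\Theta)-3$. A walk is *odd* if it traverses odd edges an odd number of times.

The next two lemmas are essentially Lemmas 5–8 and Theorem 2 of Letchford (2000). We give proofs because $G'$ may contain edges with $x^*_e=0$.

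LEMMA 1. *Domino weights are nonnegative. If $w(A,B)<1$ and $C=V\setminus(A\cup B)$, then the edges of $G'$ in $E(A:B)$, $E(A:C)$ and $E(B:C)$ are dual to the three paths of a theta of length $w(A,B)+3$. Every short theta arises in this way.*

PROOF. By (2), the edges between the classes of a partition of $V$ into $k\ge2$ classes have total value at least $k$. For the partition $A,B,C$, this value is $w(A,B)+3$.

Suppose it is less than 4. Then each class is connected in $G'$, since otherwise a partition into four classes would have the same value. Any two classes are adjacent, since otherwise the value would be the sum of two cut values. So $\delta(A)$, $\delta(B)$ and $\delta(C)$ give three cycles of $D$, any two of which share an edge. No other cut of $G'$ consists of these edges. The union of the cycles is therefore 2-connected and has exactly three cycles, so it is a theta.

Conversely, the three regions of a theta partition $V$ into sets $A,B,C$. ∎

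LEMMA 2. *A violated DP inequality gives an odd cycle of $M$ of no greater weight. Conversely, an odd cycle of $M$ gives a DP inequality of the same weight, with one domino for each odd edge.*

PROOF. In a violated inequality, every domino has weight less than 1. Take the even edges dual to $F\cap E(G')$, together with the odd edges given by Lemma 1. The dual of $\delta(H)\cap E(G')$ has even degrees, and replacing a path by an edge between its ends preserves degree parities. The chosen multiset of edges therefore splits into closed walks. One of them is odd, and it contains an odd cycle.

Conversely, take an odd cycle, with set $K$ of even edges. Choose a domino $\{A_j,B_j\}$ for each odd edge. The sum modulo 2 of $K$ and the paths dual to the sets $E(A_j:B_j)$ has even degrees, so it is dual to a cut $\delta(H)\cap E(G')$. If this cut is empty, replace $B_1$ by $V\setminus(A_1\cup B_1)$; the weight is unchanged and we may take $H=A_1$. The resulting set $F$ meets $E(G')$ in the dual of $K$, so $x^*(F)=\ell(K)$. ∎

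It will be convenient to dispense with disjointness. A *dart* is an edge with an orientation, and $\bar a$ denotes the reverse of the dart $a$. A walk is *reduced* if no dart is immediately followed by its reverse. In a forest, a reduced walk is a path and is determined by its ends. Hence, by (5),

$$\text{two distinct reduced walks with the same ends have total length at least }2.\tag{6}$$

LEMMA 3. *Consider three distinct reduced $(s,t)$-walks in $D$, of total length $L$. Then $L\ge3$. If $L<4$, the following hold.*

(a) *If the walks have three distinct first darts and three distinct last darts, they form a theta with ends $s$ and $t$.*

(b) *In any case, $M$ has an $(s,t)$-walk of weight at most $L-3$ with exactly one odd edge, whose theta uses only edges of the three walks.*

PROOF. The bound $L\ge3$ follows from (6). If $L<4$, then (6) also shows that each walk has length less than 2. It therefore contains no cycle and is a path. In particular, $s\ne t$.

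In case (a), suppose that two of the paths share an inner vertex. Applying (6) before and after that vertex gives $L\ge4$, a contradiction.

For (b), suppose that two walks begin with the same dart $a$. Remove $a$ from each walk that begins with it, and prefix $\bar a$ to the remaining walk, if there is one. The new walks are distinct and reduced. They have fewer darts in total, and their total length is at most $L-\ell(a)$, which pays for an even edge along $a$. Repeat this at both ends until (a) applies. ∎

**3. The separation algorithm.** We take $G'$ to be a simple triangulation containing $G^*$, which can be found in linear time. Then $D$ is a simple cubic plane graph with $\nu=2n-4$ vertices.

The graph $M$ is never constructed. Instead, we decompose $D$ recursively so that short thetas can leave each piece in only a few ways. We then use the decomposition to build a sparse network which simulates $M$ and has small separators.

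The first lemma is a weighted form of the thin tree construction of Oveis Gharan and Saberi (2011), and the proof follows theirs.

LEMMA 4. *In $\mathcal O(n)$ time one can find a spanning tree $T$ of $D$ such that every path of length less than 2 has at most 10 edges outside $T$.*

PROOF. We maintain a subgraph $J$ of minimum degree at least 2, initially $D$. A *thread* of $J$ is either a component which is a cycle, or a path whose inner vertices have degree 2 and whose ends, possibly equal, have degree 3.

A nonempty $J$ has a thread of length at least $2/5$. For a cycle component this follows from (5). Otherwise, suppressing the vertices of degree 2 gives a cubic planar multigraph. This has a cycle with at most five edges, and (5) applies again.

Choose such a thread, *mark* its midpoint and an edge containing that point, and delete the edge. Then prune vertices of degree at most 1 until none remain, which removes the rest of the thread. Repeat until $J$ is empty. Pruning never breaks a cycle, so the unmarked edges form a forest. Extend this forest to a spanning tree $T$.

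Let $e$ and $f$ be consecutive marked edges on a path $P$, with $e$ marked first. When $e$ was marked, $f$ was in $J$. So was the part of $P$ between them, because pruning cannot break a path while its two end edges are present. Moreover, $f$ was not on the thread of $e$. The part of $P$ between the two marked points therefore contains half of that thread, and has length at least $1/5$. This gives the bound of 10.

For the running time, store the threads as linked lists with their lengths, and keep a list of those of length at least $2/5$. Threads merge in constant time, and a thread is scanned only when it is deleted. ∎

DEFINITION. A *piece* is a nonempty subgraph $R$ of $D$, not necessarily induced or connected. An *exit* of $R$ is a dart whose tail is in $R$ but whose edge is not. The *cells* of $R$ are the components of the forest $(V(R),E(R)\cap E(T))$. Two cells are *adjacent* if an edge of $R$ joins them. The piece is *tame* if each cell is adjacent to fewer than 312 cells and contains the tails of fewer than 312 exits.

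If $V(R)\ne V(D)$, then some edge of $T$ leaves each cell, and that edge is not in $R$. So $R$ has no more cells than exits.

The next lemma is the key step. The idea of closing a set under a local rule, with sparsity bounding its growth, is reminiscent of the closure lemma of Drange et al. (2016).

LEMMA 5. *Let $R$ be a piece with $m<\nu$ vertices and $b$ exits. In $\mathcal O(m\log^2n)$ time one can make $R$ tame by deleting at most $b/6$ edges. The resulting piece has at most $4b/3$ exits.*

PROOF. For each exit, attach a new leaf to its tail. This gives a planar graph $R^+$ of maximum degree 3, which stays fixed. We refine a partition of its vertices into *parts*. Initially the parts are the new leaves and the cells, so there are at most $2b$ of them. Two parts are *neighbours* if an edge of $R^+$ joins them. Root $T$ arbitrarily and put $q=78$.

Suppose that a part $\pi$ has at least $4q=312$ neighbours. Choose edges from $\pi$ to $4q$ different neighbours, and put a token on the end of each in $\pi$. Let $v$ be a deepest vertex of $\pi$ whose subtree in $\pi$ carries at least $q$ tokens. The number of children of $v$ in $\pi$ plus the number of tokens on $v$ is at most 3. Hence the subtree carries at most $3(q-1)$ tokens. Split $\pi$ at the edge from $v$ to its parent. Both new parts have at least $q$ neighbours. Repeat this for as long as possible.

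Splitting one part never reduces the number of neighbours of another. So, after $j$ splits, there are at most $2b+j$ parts, and at least $j$ of them have at least $q$ neighbours. The parts are connected, so the neighbour relation defines a simple planar graph. Therefore
$$qj\le6(2b+j),$$
which gives $j\le b/6$.

Delete from $R$ the $j$ edges at which splits were made. The cells are now the parts other than the new leaves. Each has fewer than $4q$ neighbours. Its exits lead to distinct neighbours, because each old exit has its own leaf and no two parts are joined by two edges of $T$. So the piece is tame, and it has $b+2j$ exits.

To implement this, store the neighbours of each part in a search tree, each with a list of the joining edges. The vertex $v$ carries a token or is the lowest common ancestor of two tokens. It can therefore be found with $\mathcal O(1)$ ancestor queries, after $T$ has been preprocessed once (Harel and Tarjan 1984). After a split, explore both sides in parallel to identify the smaller one. Rename it and update the records of its incident edges. Each vertex is renamed $\mathcal O(\log n)$ times, at a cost of $\mathcal O(\log n)$ each time. ∎

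LEMMA 6. *In $\mathcal O(n\log^3n)$ time one can construct a binary tree of pieces, of depth $\mathcal O(\log n)$, with the following properties.*

- *The root is $D$ and the leaves are the single vertices.*
- *The two children of a piece are subgraphs of it, and their vertex sets partition its vertex set.*
- *Every piece at depth $i\ge1$ is tame and has $\mathcal O(\sqrt{n/2^i})$ exits.*

PROOF. Let $R$ have $m\ge2$ vertices and $b$ exits. By Lipton and Tarjan (1979), in linear time we can partition its vertices into $U_1,S,U_2$, where $|S|=\mathcal O(\sqrt m)$, $|U_1|,|U_2|\le2m/3$, and no edge of $R$ joins $U_1$ to $U_2$. List $U_1$, then $S$, then $U_2$, ordering $U_1$ and $U_2$ recursively. This takes $\mathcal O(m\log m)$ time. As degrees are at most 3, each gap in the list is crossed by $\mathcal O(\sqrt m)$ edges.

Regard the list as cyclic and slide an interval of $\lfloor m/2\rfloor$ vertices around it. Count the exits with tails in the interval. The count changes by at most 3 at each step. Since $b\le3m$, its average lies between $b/2-3/2$ and $b/2$. So there is an interval such that both it and its complement contain the tails of at most $b/2+5$ exits. Only $\mathcal O(\sqrt m)$ edges of $R$ join these two sets.

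The children of $R$ are obtained by applying Lemma 5 to the subgraphs of $R$ induced by the two sets. Pieces at depth $i$ have at most $\lceil\nu/2^i\rceil$ vertices, and $i\le\lceil\log_2\nu\rceil$. If $b_i$ is their largest number of exits, then $b_0=0$ and
$$b_{i+1}\le\tfrac23b_i+\mathcal O\bigl(\sqrt{n/2^i}\bigr).$$
Since $2/3<1/\sqrt2$, it follows that $b_i=\mathcal O(\sqrt{n/2^i})$. Each level takes $\mathcal O(n\log^2n)$ time. ∎

From now on, "piece" refers to a member of this tree.

DEFINITION. A *gate* of a piece $R\ne D$ is an ordered triple of distinct exits whose tails lie in cells within 10 adjacency steps of some common cell.

In particular, the gates of a leaf $\{s\}$ are the six orderings of the darts leaving $s$.

LEMMA 7. *A piece $R\ne D$ with $b$ exits has $\mathcal O(b)$ gates. Suppose that a short theta has ends $s\in V(R)$ and $t\notin V(R)$. Follow each of its paths from $s$, and take the first dart whose edge is not in $R$. These three darts form a gate.*

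PROOF. There are at most $b$ cells. By tameness, only a bounded number of exits lie within 10 steps of any one of them. This proves the first statement, and it allows the gates to be listed directly.

The three darts are exits, and they are distinct because the paths are edge-disjoint. While a path remains in $R$, it changes cell only along edges outside $T$. Each path has length less than 2, so by Lemma 4 this happens at most 10 times. ∎

The *dart graph* has the darts of $D$ as nodes. It has an arc of weight $\ell(a')$ from $a$ to $a'$ whenever the head of $a$ is the tail of $a'$ and $a'\ne\bar a$. Its walks correspond to reduced walks in $D$. Let $d$ denote distance in the dart graph, with $d(a,a)=0$. For triples $g$ and $h$ of darts, put
$$d(g,h)=\sum_{i=1}^3d(g_i,h_i),\qquad\ell(g)=\sum_{i=1}^3\ell(g_i),\qquad\bar g=(\bar g_1,\bar g_2,\bar g_3).$$

We now define a directed network $\mathcal N$. Its nodes are the vertices of $D$, together with two *gate nodes* $(R,g)^+$ and $(R,g)^-$ for each gate $g$ of each piece $R\ne D$. Its arcs are the following, except that arcs of infinite weight are omitted.

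1. Each dart of $D$ is an arc, weighted by its length.
2. For each gate $g$ of a leaf $\{s\}$, there is an arc $s\to(\{s\},g)^+$ of weight $\ell(g)-3$, and an arc $(\{s\},g)^-\to s$ of weight 0.
3. Let $R'$ be a child of $R\ne D$, and let $g$ and $h$ be gates of $R'$ and $R$ respectively. There is an arc $(R',g)^+\to(R,h)^+$ of weight $d(g,h)$, and an arc $(R,h)^-\to(R',g)^-$ of weight $d(\bar h,\bar g)$.
4. For each ordered pair $R',R''$ of siblings, with gates $g$ and $h$ respectively, there is an arc $(R',g)^+\to(R'',h)^-$ of weight $d(g,\bar h)$.

The arcs $s\to(\{s\},g)^+$ are *odd* and all others are *even*. By Lemmas 6 and 7, there are $\mathcal O(n\log n)$ arcs. The gate nodes induce an acyclic digraph.

An *excursion* is a walk in $\mathcal N$ between vertices of $D$ which has at least one inner node, and whose inner nodes are all gate nodes. It climbs the tree, crosses to a sibling and descends. It contains exactly one odd arc.

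LEMMA 8. *Every excursion has nonnegative weight. If an excursion from $s$ to $t$ has weight less than 1, then $M$ has an odd edge $st$ of that weight. Conversely, for each odd edge $st$ of $M$, there is an excursion from $s$ to $t$ of no greater weight.*

PROOF. Given an excursion, concatenate in each of the three coordinates the shortest paths in the dart graph which define its arc weights. This gives three reduced $(s,t)$-walks, whose total length is the weight of the excursion plus 3. They begin with the three darts leaving $s$ and end with the three darts entering $t$. The first two statements now follow from Lemma 3.

For the converse, let $P_1,P_2,P_3$ be the paths of a short theta, directed from $s$ to $t$. Let $R'\ni s$ and $R''\ni t$ be the children of the lowest piece containing both ends. For each piece $R$ from $\{s\}$ up to $R'$, Lemma 7 gives a gate $g(R)$. Starting from $t$ instead, it gives a gate $h(R)$ for each piece from $\{t\}$ up to $R''$. We claim that the darts
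$$g_i(\{s\}),\dots,g_i(R'),\ \bar h_i(R''),\dots,\bar h_i(\{t\})$$
occur on $P_i$ in this order, with repetitions allowed.

Within each half of the list, this holds because a child is a subgraph of its parent. For the middle step, $g_i(R')$ has its tail in $R'$, so its edge is not in $R''$. On the other hand, $\bar h_i(R'')$ is the last dart of $P_i$ whose edge is not in $R''$. This proves the claim.

The excursion through these gates therefore has weight at most $\ell(P_1)+\ell(P_2)+\ell(P_3)-3$. ∎

It remains to compute the arc weights and to find a minimum weight odd closed walk in $\mathcal N$. For both tasks we use the standard two-pass form of nested dissection (Lipton et al. 1979, Chaudhuri and Zaroliagis 2000).

Fix $\gamma>2$ such that all distances in a digraph with $k$ nodes and nonnegative weights can be computed in $\mathcal O(k^\gamma)$ time. The Floyd–Warshall algorithm allows $\gamma=3$.

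LEMMA 9. *Let $\Gamma$ be a digraph with nonnegative weights. Suppose that each piece $R$ is given a set $B(R)$ of nodes of $\Gamma$, its bag, such that:*

- *both ends of each arc lie in a common bag;*
- *the bags containing any given node form a subtree of the tree of pieces;*
- *bags at depth $i$ have size $\mathcal O(\sqrt{n/2^i})$.*

*Then the distances in $\Gamma$ between all pairs of nodes which share a bag can be computed in $\mathcal O(n^{\gamma/2})$ time.*

PROOF. Let $\Gamma_R$ be the subgraph induced by the bags of $R$ and its descendants. A path in $\Gamma_R$ between nodes of $B(R)$ splits into arcs inside $B(R)$ and subpaths which lie in $\Gamma_{R'}$ for a child $R'$ and have both ends in $B(R)\cap B(R')$. Working upwards, we thus obtain the $\Gamma_R$-distances on $B(R)$ by one all-pairs computation on $B(R)$.

A path of $\Gamma$ can leave and re-enter $\Gamma_R$ only at nodes which $B(R)$ shares with the bag of its parent. Working downwards, we add arcs carrying the true distances between these nodes. A second all-pairs computation then gives the true distances on $B(R)$.

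The total time is $\sum_i2^i\,\mathcal O((n/2^i)^{\gamma/2})=\mathcal O(n^{\gamma/2})$. ∎

We can now prove the main result.

THEOREM 1. *Suppose that all-pairs distances in nonnegatively weighted digraphs on $k$ nodes can be computed in $\mathcal O(k^\gamma)$ time, where $\gamma>2$. Let $x^*$ satisfy (2) and (3), and let $G^*$ be planar. Then, in $\mathcal O(n^{\gamma/2})$ time, one can find a most violated DP inequality or establish that none is violated. The inequality is returned as an odd cycle of $M$, with each odd edge given by its ends. Each domino can be written out in $\mathcal O(n)$ further time.*

PROOF. Construct the tree of pieces and list the gates, in $\mathcal O(n\log^3n)$ time.

Let $X(R)$ be the set of edges carrying an exit of $R$ or of a child of $R$. Consider an edge $e=uv$, and let $R_e$ be the lowest piece containing it. The dart from $u$ to $v$ is an exit of precisely those pieces which contain $u$ and lie strictly below $R_e$. Hence the pieces with $e\in X(R)$ are those on the tree paths from $\{u\}$ and $\{v\}$ up to $R_e$. They form a subtree.

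Apply Lemma 9 to the dart graph, with $B(R)$ consisting of the darts of the edges in $X(R)$. Every arc lies in the bag of a leaf. Each distance needed for an arc of type 3 or 4 is between two darts in the bag of the parent piece. So we obtain all the weights of $\mathcal N$.

Some of these weights may be negative. Put $\varphi=0$ on the vertices of $D$. For a gate node $u$, let $\varphi(u)$ be the least weight of a path from a vertex of $D$ to $u$ whose other nodes are all gate nodes. Discard $u$ if there is no such path. By acyclicity, $\varphi$ can be computed in time linear in the size of $\mathcal N$. Add $\varphi(u)-\varphi(u')$ to the weight of each arc $u\to u'$. Closed walks keep their weights. Arcs entering gate nodes become nonnegative by the definition of $\varphi$, and the other arcs are nonnegative by Lemma 8.

As usual for odd cycle problems, take two copies $u_0,u_1$ of each node $u$. Let even arcs preserve the subscript and odd arcs change it. Apply Lemma 9 to this digraph. The bag of $R$ contains both copies of the ends of the edges in $X(R)$, and both copies of the gate nodes of $R$ and its children. The size bound follows from Lemmas 6 and 7, and every arc lies in a bag. A gate node occurs only in the bags of its piece and the parent. The bags containing a vertex $v$ of $D$ form a union of three subtrees through the leaf $\{v\}$. So the lemma applies.

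We obtain the distance from $v_0$ to $v_1$ for every vertex $v$ of $D$. Let $\mu$ be the least of these distances. Every closed walk in $\mathcal N$ splits into arcs of type 1 and excursions. By Lemmas 2 and 8, a DP inequality is violated if and only if $\mu<1$, and then $\mu$ is the least weight of such an inequality.

In that case, one run of Dijkstra's algorithm finds a path attaining $\mu$, in $\mathcal O(n\log^2n)$ time. Replacing its excursions by odd edges gives an odd closed walk of $M$ with $\mathcal O(n)$ edges. From this we extract an odd cycle in linear time.

Finally, a shortest theta with given ends is a minimum cost flow of value 3 with unit capacities, since edge-disjoint paths in a cubic graph are internally disjoint. Such a flow can be computed in $\mathcal O(n)$ time (Letchford 2000, §3). The regions of the theta give the domino. ∎

COROLLARY. *If $x^*\in\mathrm{SEP}(n)$ and $G^*$ is planar, a most violated DP inequality can be found, in the form given in Theorem 1, in deterministic time $\mathcal O(n^{3/2})$. With fast all-pairs shortest paths, the time is $\mathcal O(n^{1.4965})$.*

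PROOF. For the first bound, take $\gamma=3$. For the second, Essayag and Zabokritskiy (2026, Theorem 1.1) compute all-pairs distances deterministically in $\mathcal O(k^{2.993})$ time, in digraphs with real weights and no negative cycle. ∎

Since (1) was never used, Theorem 1 also applies to the *Graphical TSP*, for which (4) is valid (Letchford 2000, Theorem 4).

**4. Application to negative triangles.** In the *negative triangle* problem, we are given integers $c^r_{ij}$, for $r\in\{1,2,3\}$ and $1\le i,j\le N$, of absolute value at most some integer $W\ge1$. The question is whether
$$c^1_{ij}+c^2_{jk}+c^3_{ki}<0$$
for some $i,j,k$. In this section we encode the problem as planar DP separation on $\mathcal O(N^2)$ vertices.

We construct the dual graph $D$ directly. The idea is to draw $3N$ lines across a honeycomb, such that moving along a line is free in $M$ and changing lines costs about $1/3$.

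Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors of $\mathbb Z^3$, with subscripts taken modulo 3, and let $\mathbf 1$ be their sum. The vertices of the *honeycomb* are the vectors in $\mathbb Z^3$ with coordinate sum 1 or 2. Two are adjacent if they differ by a unit vector. Each vector $h$ with coordinate sum 0 names a hexagonal face, whose three pairs of opposite vertices are $h+\mathbf e_r$ and $h+\mathbf 1-\mathbf e_r$. The hexagons are the only cycles with fewer than 10 edges.

The *colour* of a vertex is its class modulo $2\mathbb Z^3+\mathbb Z\mathbf 1$. There are four colours. Opposite vertices of a hexagon have the same colour, and the three neighbours of a vertex have the three other colours.

We use the *patch* formed by the hexagons with $\max_s|h_s|\le20N+40$. For $1\le i\le N$, *row* $(r,i)$ consists of the hexagons with $h_r=10i$ and $\max_s|h_s|\le20N+10$. Each of them has one pair of opposite vertices of colour $\mathbf e_{r+1}$, which we call its *diagonal*. The diagonals of consecutive hexagons share a vertex and form a zigzag. Its vertices make up *line* $(r,i)$, and they all have $r$th coordinate $10i$ or $10i+1$. The lines are pairwise disjoint.

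Rows $(r,i)$ and $(r+1,j)$ share one hexagon, their *crossing*. Its third coordinate is $-10i-10j$, so it lies in no other row. All coordinates of a crossing are even. After a translation and a cyclic shift of coordinates, we may therefore assume that it is the hexagon $0$ and that $r=1$. In this *standard position*, the first line contains
$$a=\mathbf e_2,\qquad a'=\mathbf e_1+\mathbf e_3,$$
and the second contains
$$b=\mathbf e_1+\mathbf e_2,\qquad b'=\mathbf e_3.$$

LEMMA 10. (a) *Two crossing lines in standard position are joined by exactly two edges, $ab$ and $a'b'$. A vertex adjacent to both lines is adjacent to $b$ or $b'$.*

(b) *A three-edge path with both ends on one line is half of a hexagon in the row of that line.*

PROOF. (a) The only vertices of the two lines whose first two coordinates both lie in $\{0,1\}$ are $a,a',b,b'$. The colours of the lines differ by $\mathbf e_2+\mathbf e_3\equiv\mathbf e_1$. So an edge between them is parallel to $\mathbf e_1$. Its end on the first line has second coordinate 0 or 1, and is $a$ or $a'$. Similarly, the ends of a two-edge path between the lines differ by $\pm(\mathbf e_2-\mathbf e_3)$. The end on the second line then has first coordinate 0 or 1, and is $b$ or $b'$.

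(b) The ends have the same colour, so the three edges have different directions and form half of a hexagon $h$. The ends have $r$th coordinates $h_r$ and $h_r+1$, which gives $h_r=10i$. They are therefore consecutive on the zigzag. ∎

Put $\varepsilon=1/(100W)$ and give every edge of the patch length $1/3$. We adjust these lengths near each crossing. Put the crossing of rows $(r,i)$ and $(r+1,j)$ in standard position, and write $[k,l]$ for the hexagon $(k,l,-k-l)$. Add $\lambda\varepsilon c^r_{ij}$ to the edge shared by each pair of hexagons in the table. Do the same for the negatives of these pairs.

| $\lambda$ | Pairs of hexagons |
|---|---|
| $2$ | $[0,0],[0,1]$ |
| $-2$ | $[0,0],[1,-1]$; $\ [0,1],[1,1]$ |
| $1$ | $[1,1],[2,1]$; $\ [1,1],[1,2]$; $\ [1,-1],[2,-1]$; $\ [1,-1],[2,-2]$ |
| $-1$ | $[2,1],[1,2]$; $\ [2,-1],[2,-2]$ |

Different crossings affect different hexagons. All lengths stay within $\eta=1/50$ of $1/3$. The edges $ab$ and $a'b'$ both receive the length
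$$\alpha=1/3+2\varepsilon c^r_{ij}.$$
The multipliers around each hexagon sum to zero, so every hexagon has length 2. Moreover,

$$\text{each diagonal divides its hexagon into two paths of length }1.\tag{7}$$

To check (7), note that the only affected hexagons lying in rows are $[0,0]$ and $[0,\pm1]$. In $[0,0]$, opposite edges have equal multipliers, namely $2$, $0$ and $-2$. In $[0,1]$, both altered edges lie on the path $(0,1,0),(1,1,0),(1,1,-1),(1,2,-1)$, which joins the ends of the diagonal. The hexagon $[0,-1]$ is symmetric.

Next, add a vertex $z$ outside the patch. Join it to every boundary vertex by a *spoke* of length $5/6$. Call the resulting graph $D_0$. All rows and all altered edges are more than 20 edges away from the boundary.

Finally, we obtain $D$ by turning each hexagon of each row into a *gadget*.

- If the hexagon lies in just one row, draw its diagonal as an edge of length 1.
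- At a crossing, insert two vertices $m$ and $m'$, which we add to the line containing $b$ and $b'$. Insert edges $bm$, $mm'$ and $m'b'$ of length 1, edges $a'm$ and $am'$ of length $\alpha$, and edges $am$ and $a'm'$ of length $1-\alpha$.

A gadget includes its hexagon. The crossing gadget consists of four $(a,a')$-paths of length 1, through $b,m,m',b'$ in this order, linked by three unit edges. For $\alpha=1/2$, it is dual to the six-vertex ladder which Finet and Drouin-Touchette (2026) use in their hardness proof.

Any two faces of $D$ share at most one edge, so its dual $G'$ is simple. Define $x^*$ on $G'$ by the lengths in $D$, and set it to zero elsewhere.

LEMMA 11. *The point $x^*$ belongs to $\mathrm{SEP}(n)$, where $n=\mathcal O(N^2)$ is the number of faces of $D$.*

PROOF. Every face has length 2, by construction and (7). This gives (1). For (2), it suffices to verify (5).

In $D_0$, a cycle through $z$ has length at least $5/3+1/3$. Any other cycle is a hexagon or has at least 10 edges. So (5) holds in $D_0$.

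It clearly holds in a gadget with one diagonal. In a crossing gadget, a cycle without unit edges consists of two of the four $(a,a')$-paths. If the unit edges are removed, the ends of each are still at distance 1. So (5) holds there too.

Now insert the gadgets one at a time. In a graph satisfying (5), let $Z$ be a cycle of length 2. Let $Q$ be a path which has both ends on $Z$ and shares no other vertex or edge with it. Then

$$Q\text{ is at least as long as each arc of }Z\text{ between its ends,}\tag{8}$$

because $Q$ forms a cycle with the other arc. In particular, $\ell(Q)\ge1$. A cycle with edges both inside and outside the hexagon of the new gadget contains such a path on each side, and so has length at least 2. ∎

To determine which DP inequalities are violated, we first show that thetas need not cross the boundaries of gadgets.

LEMMA 12. *If $M$ has an odd cycle of weight less than 1, then it has one in which the theta of each odd edge lies in $D_0$ or in a single gadget.*

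PROOF. Let $Z$ be the hexagon of a gadget. Let $\Theta$ be a short theta, with ends $s,t$ and paths $P_1,P_2,P_3$, which has edges strictly on both sides of $Z$.

The ends cannot lie strictly on opposite sides. If they did, the three segments from $s$ to $Z$ would form three cycles with the arcs of $Z$. These cycles cover the segments twice and $Z$ once, so the segments would have total length at least 2. The same would hold at $t$, giving $\ell(\Theta)\ge4$.

So one of the paths, say $P_1$, has a subpath $Q$ as in (8). Replace $Q$ by either arc of $Z$ and cancel any backtracking. This gives two reduced $(s,t)$-walks, neither longer than $P_1$, whose sum modulo 2 is $Z$. They cannot be $P_2$ and $P_3$, since then $P_2\cup P_3=Z$ and $\Theta$ would have edges on only one side.

Thus one of the two walks, together with $P_2$ and $P_3$, satisfies the hypothesis of Lemma 3(b). We may replace the odd edge of $\Theta$ by an odd walk of no greater weight. The new theta lies in $\Theta\cup Z$ and has fewer edges not on $Z$.

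Repeat this until the theta avoids one side of $Z$. If it now lies in the gadget, stop. Otherwise, move on to the next gadget; edges inside earlier gadgets are never reintroduced. Treating every odd edge in this way gives an odd closed walk, from which we extract an odd cycle. ∎

A short theta within the patch has at most 12 edges, since $13(1/3-\eta)>4$. Its three cycles have at most 24 edges in total, so two of them are hexagons. These share one edge $e$. Hence

$$\text{a short theta in the patch gives an odd edge parallel to an edge }e,\text{ of weight }1-\ell(e).\tag{9}$$

LEMMA 13. *A cycle as in Lemma 12 contains neither $z$ nor an odd edge whose theta contains $z$.*

PROOF. A short theta of $D_0$ through $z$ has at least two spokes, and hence at most seven other edges. So it stays within seven edges of the boundary. If $z$ is an end, the theta has three spokes and at least two other edges, so its odd edge has weight at least $1/6$. If not, it contains two spokes and a cycle avoiding $z$, so the weight is at least $2/3$.

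Suppose that a cycle as in Lemma 12 contains $z$ or one of these odd edges. By (9), to get from within seven edges of the boundary to ten edges away, it would need three edges of weight at least $1/3$. So it stays among the unaltered edges.

There, an edge not incident with $z$ has weight $1/3$ if even and at least $2/3$ if odd. An edge incident with $z$ has weight $5/6$ if even and at least $1/6$ if odd. If the cycle avoids $z$, its weight is at least $2/3+1/3$. If it has an even edge at $z$, its weight is at least $5/6+1/6$. If both edges at $z$ are odd, there is a third odd edge, and the weight is at least $1/6+1/6+2/3$. Each case is a contradiction. ∎

Call an edge of $M$ *local* if it, or its theta, lies in the patch or in a single gadget.

Give each honeycomb vertex a *sign*, namely the parity of its coordinate sum. At each crossing, give $m$ the sign of $a$ and $m'$ the sign of $a'$. An edge of $M$ is *twisted* if it is even and its ends have different signs, or if it is odd and its ends have the same sign. A closed walk avoiding $z$ is odd exactly when it traverses twisted edges an odd number of times.

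Partition the vertices other than $z$ into *classes*: the lines, and the remaining vertices as singletons. If two classes are joined by a honeycomb edge, call its length their *value*. This is well defined. A vertex has at most one honeycomb neighbour on any line, and the two edges joining a pair of crossing lines have the same length.

LEMMA 14. *Each line is connected by untwisted edges of weight 0. A local edge of weight less than 1 with both ends in one class is untwisted. A local edge between classes of value $y$ has weight at least $y$ if it is twisted, and at least $1-y$ if it is not.*

PROOF. A gadget with one diagonal is a theta of length 3, whose ends have different signs. A crossing gadget contains thetas of length 3 with ends $\{a,a'\}$, $\{b,m\}$, $\{m,m'\}$ and $\{m',b'\}$. In each of these pairs the signs differ. This proves the first statement.

The other statements are immediate for even edges and, by (9), for thetas in the patch. It remains to consider a theta $\Theta$ in a crossing gadget, with ends $s$ and $t$.

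Suppose that $s\in\{a,a'\}$ and $t\in\{b,m,m',b'\}$. The gadget contains an $(s,t)$-path $P$, of length $\alpha$ if the signs differ and $1-\alpha$ if they agree. Apply (6) to $P$ and a path of $\Theta$ different from $P$, and then to the other two paths of $\Theta$. This gives $\ell(\Theta)-3\ge1-\ell(P)$, as required.

Suppose instead that $s$ and $t$ lie on one line and have the same sign. Then they are $b,m'$ or, symmetrically, $b',m$. Every $(b,m')$-path in the gadget passes through $a$, $a'$ or $m$. One path of $\Theta$ must therefore be $b,m,m'$, which has length 2. So $\Theta$ is not short. ∎

THEOREM 2. *Given an instance of the negative triangle problem, one can construct in $\mathcal O(N^2)$ time a point $x^*\in\mathrm{SEP}(n)$, with $n=\mathcal O(N^2)$, such that $G^*$ is planar, $300Wx^*$ is integral, and $x^*$ violates a DP inequality if and only if there is a negative triangle.*

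*Consequently, an algorithm which decides in $\mathcal O(n^\beta)$ time whether such a point violates a DP inequality, where $\beta\ge1$, solves the negative triangle problem in $\mathcal O(N^{2\beta})$ time.*

PROOF. Use the point of Lemma 11. Lines $(1,i)$, $(2,j)$ and $(3,k)$ are joined in pairs by twisted edges of total weight
$$1+2\varepsilon\,(c^1_{ij}+c^2_{jk}+c^3_{ki}).\tag{10}$$
By Lemma 14, these three edges can be completed to an odd closed walk at no cost. So a negative triangle gives a violated inequality, by Lemma 2.

Conversely, suppose that a DP inequality is violated. By Lemmas 2, 12 and 13, there is an odd cycle of local edges with weight less than 1. Contract the classes. By Lemma 14, we obtain a cycle through at least two classes, with an odd number of twisted edges and weight less than 1.

Every edge of this cycle has weight at least $1/3-\eta$, and every untwisted edge has weight at least $2/3-\eta$. A cycle with two edges would have weight at least $y+(1-y)=1$. A cycle with four or more edges, or with three edges not all twisted, would have weight at least $4/3-4\eta>1$. So there are three pairwise adjacent classes whose values sum to less than 1.

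The honeycomb has no triangle, so at least one of the classes is a line. If exactly one is, the three values are the edge lengths of a three-edge path with both ends on that line. If exactly two are, the same is true by Lemma 10(a). In both cases, Lemma 10(b) and (7) show that the values sum to 1, a contradiction.

All three classes are therefore lines. Lines with the same index $r$ are not adjacent, so the three lines are $(1,i)$, $(2,j)$ and $(3,k)$ for some $i,j,k$. By (10), they give a negative triangle. ∎

**5. Discussion.** For points of $\mathrm{SEP}(n)$ with planar support, DP separation lies between two dense graph problems on about $\sqrt n$ vertices. It is no harder than all-pairs shortest paths, in the sense of Theorem 1, and no easier than negative triangle detection. The classical algorithms for both problems are cubic, which accounts for the exponent $3/2$. A near-linear separation algorithm would detect negative triangles in near-quadratic time.

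Several questions remain.

- The two dense problems are equivalent under subcubic reductions (Vassilevska Williams and Williams 2018), but those reductions do not preserve exponents. Our upper and lower bounds are therefore not known to coincide. Can Theorem 1 be proved with negative triangle detection as its subroutine?

- The constant in Lemma 7 is very large, and we make no claim about practical performance. How many gates are actually needed for the points that arise in branch-and-cut?

- The inequalities in §4 are only slightly violated. Can inequalities of weight 0 be found in near-linear time?

- Our argument depends on the dual description of §2. Does it have a counterpart for support graphs without a $K_5$ minor, a case suggested by Letchford (2000)?
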